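# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONVERGENCE OF THE GRADIENT-PROJECTION ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, in terms of sublevel sets alone, the solvable smooth convex problems on which the gradient-projection algorithm converges strongly from every initial point. The steps are assumed nonsummable and bounded above by a number less than $2/L$. The same condition governs the proximal point algorithm, the steepest descent flow, FISTA with subcritical momentum and, for consistent feasibility problems, cyclic projections. We use it to determine the constraint sets that give strong convergence for all objectives, and the objectives that do so for all constraint sets. The restriction on the momentum cannot be dropped: Nesterov's original method can fail to converge strongly on an even function.

*Mathematics Subject Classification.* 47H09, 47J25, 90C25.

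*Key words and phrases.* Gradient-projection algorithm, strong convergence, sublevel sets, FISTA, cyclic projections.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\to\mathbb R$ is a convex function whose gradient is $L$-Lipschitz for some $L>0$. We assume that the problem

$$\min_{x\in C}f(x) \tag{1.1}$$

has a solution. The gradient-projection algorithm (GPA) starts from $x_0\in C$ and sets $x_{n+1}=P_C(x_n-r_n\nabla f(x_n))$, where

$$r_n>0,\qquad \sup_n r_n<2/L,\qquad \sum_n r_n=\infty. \tag{1.2}$$

Its iterates converge weakly to a solution, but by Hundal's example [16] they need not converge in norm. For this reason Xu [21] inserted a contraction $h:C\to C$:

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n)),\qquad \theta_n\in[0,1]. \tag{1.3}$$

Cui and Wang [13] proved that (1.3) converges strongly whenever $\theta_n\to0$, $\sum\theta_n=\infty$ and $0<\liminf r_n\le\limsup r_n<2/L$.

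For which problems is such a modification needed? And when it is, could other steps, inertia, or another splitting of the problem serve instead?

Earlier work gives three kinds of information. First, there are sufficient conditions for strong convergence, such as compactness, evenness, or a solution set with interior [8, 10, 18]. For accelerated dynamics and methods see [2, 4]. Second, there are counterexamples: for the steepest descent flow [3], the proximal point algorithm [15], alternating and averaged projections [5, 16], and recently FISTA [22]. Third, and closest to this paper, there are asymptotic equivalence theorems. Passty [20] and Güler [15] compared the proximal point algorithm with the flow, and Contreras and Peypouquet [12] did so for explicit schemes with square-summable steps. We know of no earlier geometric condition that is both necessary and sufficient, and of no such equivalence for accelerated methods or cyclic projections.

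Call a sequence $(z_k)\subset C$ an *escape* if it converges weakly, but not strongly, to a solution $p$, if $f(z_k)\to f(p)$, and if

$$\sum_k\sup\{\langle z_k-z_{k+1},y-p\rangle:\ y\in C,\ \|y-p\|\le1,\ f(y)\le f(z_k)\}<\infty .$$

The definition involves no algorithm, step or gradient. We shall prove the following, where "converges" always means "converges strongly from every initial point".

(i) The GPA converges if and only if there is no escape. The same holds for the proximal point algorithm with bounded nonsummable steps, for the flow, and for FISTA with step at most $1/L$ and momentum $(n-1)/(n+\alpha-1)$, $\alpha>3$ (Theorem 3.1 and Corollary 3.3).

(ii) Convergence is unaffected if $f-\min_Cf$ is replaced by a comparable convex function. For finitely many closed convex sets with a common point, cyclic projections in any order converge if and only if averaged projections do (Corollaries 3.4 and 3.5).

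(iii) Given $C$, the GPA converges for all $f$ if and only if $C$ is boundedly compact. Given $f$, it converges for all $C$ if and only if $f$ has a property of Kadec–Klee type (Theorem 4.1).

(iv) There is an even function on which all the methods in (i) converge, but Nesterov's original method does not (Theorem 5.1).

## 2. Preliminary

We work with a proper lower semicontinuous convex function $F:\mathcal H\to[0,\infty]$ such that $\Omega=\{F=0\}$ is nonempty. Problem (1.1) corresponds to $F=f+\iota_C-\min_Cf$, where $\iota_C$ is the indicator function of $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

For $p\in\Omega$, let $B_p$ be the closed unit ball about $p$, and put

$$S_p(x)=\{y\in B_p:F(y)\le F(x)\}.$$

The *length* at $p$ of a sequence $z=(z_k)_{k\ge0}$ in $\operatorname{dom}F$ is

$$\ell_p(z)=\sum_{k\ge0}\ \sup_{y\in S_p(z_k)}\langle z_k-z_{k+1},y-p\rangle .$$

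Every term is nonnegative, since $p\in S_p(z_k)$.

**Definition 2.1.** An *escape* of $F$ at $p\in\Omega$ is a sequence $z$ in $\operatorname{dom}F$ with $F(z_k)\to0$, $z_k\rightharpoonup p$, $z_k\not\to p$ and $\ell_p(z)<\infty$.

A tail of an escape is an escape. So is $(p+c(z_k-p))$ for $0<c\le1$, because $F(p+c(z_k-p))\le cF(z_k)$. Hence an escape can be placed in any ball about $p$.

**Definition 2.2.** A *method* assigns to each $x_0\in\operatorname{dom}F$ a sequence $x=(x_n)_{n\ge0}$ in $\operatorname{dom}F$, called its orbit. The method is *tame* for $F$ if there is $K>0$ such that, for every $x_0\in\operatorname{dom}F$ and $p\in\Omega$,

$$F(x_n)\to0,\qquad \sup_n\|x_n-p\|^2+\ell_p(x)\le K\big(\|x_0-p\|^2+F(x_0)\big). \tag{2.1}$$

In proofs we translate so that $p=0$ and drop the subscript $p$. We also write $F_n=F(x_n)$ and $\Delta_n=x_n-x_{n+1}$.

The next lemma compares two unrelated sequences by matching their levels.

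**Lemma 2.3.** *Let $p\in\Omega$, and let $x,z$ be sequences in $B_p\cap\operatorname{dom}F$ with $F(x_n)\to0$ and $z_k\rightharpoonup p$.*

(1) *If $z_m\in\Omega$, then $\|z_m-p\|^2\le\ell_p((z_k)_{k\ge m})$.*

(2) *If $(x_n)$ converges strongly, then $\langle x_0-p,z_0-p\rangle\le\ell_p(x)+\ell_p(z)+\sqrt{\ell_p(z)}$.*

*Proof.* (1) We have $z_m\in S(z_k)$ for all $k$, and $\|z_m\|^2=\sum_{k\ge m}\langle z_k-z_{k+1},z_m\rangle$.

(2) Define a path of pairs $(n,k)$ starting from $(0,0)$. If $F(x_n)\le F(z_k)$, move to $(n,k+1)$. Otherwise move to $(n+1,k)$.

In a move of the first kind $x_n\in S(z_k)$, so $\langle x_n,z_k\rangle$ decreases by at most the $k$th term of $\ell(z)$. In a move of the second kind $z_k\in S(x_n)$, so it decreases by at most the $n$th term of $\ell(x)$. No term is used twice. Thus, along the path,

$$\langle x_0,z_0\rangle\le\ell(x)+\ell(z)+\langle x_n,z_k\rangle .$$

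*Case 1.* $k\to\infty$ along the path. The set $\{x_n\}$ is relatively compact and $z_k\rightharpoonup0$, so the last term tends to $0$.

*Case 2.* $k$ is eventually constant. Then $F(z_k)<F(x_n)$ for all large $n$, so $z_k\in\Omega$. By (1), the last term is at most $\|z_k\|\le\sqrt{\ell(z)}$. □

We now show that the standard methods are tame. Let $F=f+g$, with $f$ as in Section 1 and $g$ proper, lower semicontinuous and convex. Put $T_r=\operatorname{prox}_{rg}(I-r\nabla f)$. For $x^+=T_rx$ and all $y\in\mathcal H$,

$$\langle x-x^+,y-x^+\rangle\le r\big(F(y)-F(x^+)\big)+\frac{rL}2\|x-x^+\|^2. \tag{2.2}$$

This familiar inequality (cf. [6]) follows from $(x-x^+)/r-\nabla f(x)\in\partial g(x^+)$ and the bound $\langle\nabla f(x),y-x^+\rangle\le f(y)-f(x^+)+\frac L2\|x-x^+\|^2$.

**Lemma 2.4.** *Under (1.2), the method $x_{n+1}=T_{r_n}x_n$ is tame.*

*Proof.* Let $\bar r=\sup r_n$ and $\kappa=2\bar r/(2-\bar rL)$. Taking $x=y=x_n$ in (2.2) gives $\|\Delta_n\|^2\le\kappa(F_n-F_{n+1})$, so $(F_n)$ is nonincreasing. Since $2\langle\Delta_n,x_{n+1}\rangle=\|x_n\|^2-\|x_{n+1}\|^2-\|\Delta_n\|^2$, inequality (2.2) also gives, for all $y$,

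$$2\langle\Delta_n,y\rangle\le2r_n(F(y)-F_{n+1})+\|x_n\|^2-\|x_{n+1}\|^2+\kappa(F_n-F_{n+1}). \tag{2.3}$$

Summing with $y=0$ yields

$$\|x_N\|^2+2\sum_{n<N}r_nF_{n+1}\le\|x_0\|^2+\kappa F_0 .$$

In particular $F_n\to0$. Taking the supremum over $y\in S(x_n)$ in (2.3) and summing yields $2\ell(x)\le\|x_0\|^2+(2\bar r+\kappa)F_0$. □

The inertial method is

$$y_0=x_0,\qquad x_{n+1}=T_ry_n,\qquad y_n=x_n+\beta_n(x_n-x_{n-1}),\quad \beta_n=\frac{t_{n-1}-1}{t_n}\quad(n\ge1), \tag{2.4}$$

where

$$0<r\le1/L,\qquad 1\le t_0\le t_1\le\cdots,\qquad t_n^2-t_{n-1}^2\le\mu t_n\ \text{ for some fixed }\mu<1. \tag{2.5}$$

The last condition comes from Attouch and Cabot [1], and we call such momentum *subcritical*. It allows any constant momentum in $[0,1)$. With $t_n=1+n/(\alpha-1)$ and $\alpha>3$, it allows the Chambolle–Dossal version [11] of FISTA [6]. The energy estimate below is the usual one from these papers, with one extra term retained.

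**Lemma 2.5.** *Under (2.5), the method (2.4) is tame.*

*Proof.* Put $v_n=(y_n-x_{n+1})/r$ and $\delta_n=\langle v_n,x_{n+1}\rangle-F_{n+1}+\frac r2\|v_n\|^2$. By (2.2),

$$\langle v_n,y\rangle\le F(y)+\delta_n\qquad(y\in\mathcal H). \tag{2.6}$$

The choice $y=0$ shows that $\delta_n\ge0$. Let $u_n=x_n+t_n(y_n-x_n)$. Then $u_0=x_0$ and

$$u_{n+1}=t_nx_{n+1}-(t_n-1)x_n=u_n-rt_nv_n. \tag{2.7}$$

Using (2.6) with $y=x_n$, we obtain

$$\begin{aligned}\frac{\|u_n\|^2-\|u_{n+1}\|^2}{2r}&=t_n^2(\delta_n+F_{n+1})-t_n(t_n-1)\langle v_n,x_n\rangle\\&\ge t_n\delta_n+t_n^2F_{n+1}-(t_n^2-t_n)F_n .\end{aligned}$$

Summation and (2.5) give

$$\frac{\|u_{N+1}\|^2}{2r}+\sum_{n\le N}t_n\big(\delta_n+(1-\mu)F_n\big)\le\frac{\|x_0\|^2}{2r}+t_0^2F_0. \tag{2.8}$$

Hence $F_n\to0$. Since $x_{n+1}$ is a convex combination of $x_n$ and $u_{n+1}$, the required bound on $\|x_n\|$ also follows.

It remains to bound the length. We have $\Delta_0=rv_0$ and $\Delta_n=\beta_n\Delta_{n-1}+rv_n$, so

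$$\Delta_n=r\sum_{k\le n}w_{kn}v_k,\qquad w_{kn}=\prod_{k<i\le n}\beta_i\ge0 .$$

Iterating $t_k=1+\beta_{k+1}t_{k+1}$ gives $\sum_{n\ge k}w_{kn}\le t_k$. Since $1+\beta_nt_{n-1}\le t_n$, induction gives $\sum_{k\le n}w_{kn}\le t_n$. By (2.6),

$$\ell(x)\le r\sum_n\sum_{k\le n}w_{kn}(F_n+\delta_k)\le r\sum_nt_n(F_n+\delta_n).$$

Now (2.8) completes the proof. □

**Lemma 2.6.** *Let $x(t)$ solve $\dot x\in-\partial F(x)$ with $x(0)=x_0\in\operatorname{dom}F$. The method $x_n=x(n)$ is tame, and $x(t)$ converges strongly if and only if $(x_n)$ does.*

*Proof.* We use three standard facts [8, Chapter III]: $\|x(t)-p\|$ is nonincreasing, $F(x(t))$ decreases to $0$, and $\int_s^\infty\|\dot x\|^2=F(x(s))$. The last gives $\|x(t)-x_n\|^2\le F_n$ on $[n,n+1]$, which proves the second assertion. For $y\in S(x_n)$ and almost every $t\in[n,n+1]$, the subgradient inequality gives

$$\langle-\dot x(t),y\rangle\le F_n-F_{n+1}-\tfrac12\tfrac{d}{dt}\|x(t)\|^2 .$$

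Integrating and summing, we get $\ell(x)\le F_0+\frac12\|x_0\|^2$. □

Finally, let $C_1,\dots,C_m$ be closed convex sets with a common point, and consider

$$x_{n+1}=x_n+\lambda_n(P_{C_{i(n)}}x_n-x_n),\qquad \lambda_n\in[\varepsilon,2-\varepsilon]. \tag{2.9}$$

Here $0<\varepsilon\le1$, and for some $M$ any $M$ consecutive terms of $(i(n))$ include all of $1,\dots,m$.

**Lemma 2.7.** *The method (2.9) is tame for $F=\frac1{2m}\sum_id(\cdot,C_i)^2$.*

*Proof.* Write $q_n=P_{C_{i(n)}}x_n$, so that $\Delta_n=\lambda_n(x_n-q_n)$. Then

$$\|x_n\|^2-\|x_{n+1}\|^2=2\langle\Delta_n,q_n\rangle+(2/\lambda_n-1)\|\Delta_n\|^2,$$

and both terms on the right are nonnegative. Therefore

$$\|x_n\|\le\|x_0\|,\qquad \sum\langle\Delta_n,q_n\rangle\le\tfrac12\|x_0\|^2,\qquad \sum\|\Delta_n\|^2\le\tfrac2\varepsilon\|x_0\|^2 .$$

For every $i$ we have $d(x_n,C_i)\le\varepsilon^{-1}\sum_{j=n}^{n+M-1}\|\Delta_j\|$. Hence $\sum F_n\le M^2\varepsilon^{-3}\|x_0\|^2$. For $y\in S(x_n)$, the projection inequality gives

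$$\langle\Delta_n,y-q_n\rangle\le\|\Delta_n\|\,d(y,C_{i(n)})\le\|\Delta_n\|\sqrt{2mF_n}.$$

By the Cauchy–Schwarz inequality, $\ell(x)$ is at most a constant times $\|x_0\|^2$. □

## 3. Main result

**Theorem 3.1.** *Every orbit of a tame method for $F$ converges weakly to a point of $\Omega$. All its orbits converge strongly if and only if $F$ has no escape. If $F$ has an escape at $p$, then strong convergence fails for some initial points arbitrarily close to $p$.*

*Proof.* An orbit is bounded, and its weak cluster points lie in $\Omega$. Let $p,q$ be two of them. For small $c>0$, the point $p+c(q-p)$ lies in every $S_p(x_n)$. Thus the decreases of the bounded sequence $\langle x_n,q-p\rangle$ are summable, and this sequence converges. It follows that $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$.

An orbit that does not converge strongly is therefore an escape at its weak limit. This proves that the condition is sufficient.

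Conversely, let $z$ be an escape at $p=0$ lying in the unit ball. Choose $d>0$ such that $\|z_k\|^2\ge d$ for infinitely many $k$. Let $0<\varepsilon<1$ satisfy $2K\varepsilon^2\le1$. After passing to a tail of $z$, we have

$$\|z_0\|^2\ge d,\qquad F(z_0)\le\varepsilon,\qquad \ell(z)\le\varepsilon^4 .$$

Start the method at $x_0=\varepsilon z_0$. Then $\|x_0\|^2+F(x_0)\le2\varepsilon^2$. By (2.1), the orbit stays in the unit ball and $\ell(x)\le2K\varepsilon^2$. If it converged strongly, Lemma 2.3 would give

$$\varepsilon d\le\langle x_0,z_0\rangle\le2K\varepsilon^2+\varepsilon^4+\varepsilon^2 .$$

This is false for all sufficiently small $\varepsilon$. □

**Remark 3.2.** The length $\ell_p$ was suggested by the Brezis–Ekeland action [9], with the conjugate function replaced by support functions of sublevel sets. Studying gradient curves through their sublevel sets is also the viewpoint of the theory of self-contracted curves [14].

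Theorem 3.1 and Lemmas 2.4–2.6 give the following. For the proximal point algorithm, take $f=0$ and $L$ small in Lemma 2.4.

**Corollary 3.3.** *The function $F$ has no escape if and only if any one of the following converges strongly from every point of $\operatorname{dom}F$. In that case they all do.*

(1) *The method $x_{n+1}=T_{r_n}x_n$, for any given splitting $F=f+g$ and steps satisfying (1.2). This includes the GPA.*

(2) *The inertial method (2.4), for any given splitting and parameters satisfying (2.5).*

(3) *The proximal point algorithm, with any given bounded nonsummable positive steps.*

(4) *The flow $\dot x\in-\partial F(x)$.*

The equivalence of (3) and (4) goes back to [15, 20]. The next result compares two functions whose gradients may be unrelated.

**Corollary 3.4.** *Let $F$ and $G$ be as in Section 2, with the same zero set $\Omega$. Suppose that for each $p\in\Omega$ there are $c\in(0,1]$ and an increasing homeomorphism $\varphi$ of $[0,\infty]$ such that*

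$$G(p+cx)\le\varphi(F(p+x)),\qquad \varphi(F(p+cx))\le G(p+x)\qquad(\|x\|\le1).$$

*Then $F$ has an escape if and only if $G$ has one. In particular, this holds if each $p\in\Omega$ has a neighborhood on which $aF\le G\le bF$ for some $a,b>0$.*

*Proof.* Let $z$ be an escape of $F$ at $p=0$ lying in the unit ball. Then $G(cz_k)\le\varphi(F(z_k))\to0$. If $\|y\|\le1$ and $G(y)\le G(cz_k)$, the two inequalities give $F(cy)\le F(z_k)$. Since $\langle cz_k-cz_{k+1},y\rangle=\langle z_k-z_{k+1},cy\rangle$, the length of $cz$ for $G$ is at most the length of $z$ for $F$. So $cz$ is an escape of $G$. The converse follows by symmetry.

In the particular case, convexity gives the hypothesis with $\varphi(s)=s$ and $c$ small. □

**Corollary 3.5.** *Let $C_1,\dots,C_m$ be closed convex sets with a common point. For any given order and relaxations as in (2.9), that method converges strongly from every initial point if and only if the method $x_{n+1}=\frac1m\sum_iP_{C_i}x_n$ does.*

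*Proof.* The second method is the gradient method with $r_n=L=1$ for the function in Lemma 2.7. Both methods are therefore tame for that function. □

We can now say exactly when the condition $\sum\theta_n=\infty$ of [13, 21] is needed for strong convergence.

**Corollary 3.6.** *Let $0<\inf r_n\le\sup r_n<2/L$, $\theta_n\in[0,1)$ and $\theta_n\to0$. Algorithm (1.3) converges strongly for every contraction $h:C\to C$ and every $x_0\in C$ if and only if $\sum\theta_n=\infty$ or problem (1.1) has no escape.*

*Proof.* By the theorem of [13] quoted in Section 1, we may assume that $\sum\theta_n<\infty$. The maps $T_{r_n}$ are nonexpansive and fix $\Omega$ [13, Lemma 2.5]. If $h$ is a $\rho$-contraction and $p\in\Omega$, induction gives

$$\|x_n-p\|\le\max\{\|x_0-p\|,\ \|h(p)-p\|/(1-\rho)\}.$$

Hence $\sum\|x_{n+1}-T_{r_n}x_n\|<\infty$.

Suppose that there is no escape. The GPA started from $x_N$ at time $N$ converges strongly, and it stays within $\sum_{n\ge N}\|x_{n+1}-T_{r_n}x_n\|$ of $(x_n)$. Since $N$ is arbitrary, $(x_n)$ is a Cauchy sequence.

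Suppose that there is an escape at $p=0$, and take $h\equiv0$. Multiplication by $1-\theta_n$ increases neither the norm nor $F$. So $(F_n)$ is nonincreasing, and (2.3) holds with $\Delta_n$ replaced by $x_n-T_{r_n}x_n$. Put $\pi_n=\prod_{i\ge n}(1-\theta_i)>0$ and $\tilde x_n=\pi_nx_n$. Then

$$F(\tilde x_n)\le F_n,\qquad \tilde x_n-\tilde x_{n+1}=\pi_n(x_n-T_{r_n}x_n).$$

As in Lemma 2.4, $F(\tilde x_n)\to0$ and $\sup\|\tilde x_n\|^2+\ell(\tilde x)\le K(\|x_0\|^2+F_0)$.

Choose $x_0=\varepsilon z_0$ as in Theorem 3.1. Since $\langle\tilde x_0,z_0\rangle\ge\pi_0\varepsilon d$, Lemma 2.3 shows that $\tilde x$ does not converge strongly when $\varepsilon$ is small. As $\pi_n\to1$, neither does $x$. □

## 4. Constraint sets and objective functions

Call a solvable problem (1.1) *strongly convergent* if the GPA converges strongly from every $x_0\in C$. By Corollary 3.3, this does not depend on the steps in (1.2).

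**Theorem 4.1.** (1) *Fix $C$. Every solvable problem (1.1) with constraint set $C$ is strongly convergent if and only if the bounded subsets of $C$ are relatively compact.*

(2) *Fix $f$. Every solvable problem (1.1) with objective $f$ is strongly convergent if and only if*

$$x_k\rightharpoonup p,\quad f(x_k)\to f(p),\quad p\notin\operatorname{int}\big(\operatorname{argmin}_{\mathcal H}f\big)\quad\Longrightarrow\quad x_k\to p. \tag{4.1}$$

For example, let $f(x)=\frac12\|Ax-b\|^2$ with $A\ne0$ bounded and linear. Then (4.1) says that $A$ maps no weakly null sequence of unit vectors to a null sequence. Equivalently, $A$ has closed range and finite-dimensional kernel.

The proof uses a chain of quarter circles, as in [3, 16]. By Theorem 3.1, no orbit has to be computed. Let $(e_k)_{k\ge0}$ be unit vectors with

$$e_k\rightharpoonup0,\qquad |\langle e_i,e_k\rangle|\le2^{-k}\quad(i<k). \tag{4.2}$$

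*Stage $k$* consists of the indices $n=2^k-1+i$ with $0\le i<2^k$. For these put

$$\xi_n=\cos(i\omega_k)e_k+\sin(i\omega_k)e_{k+1},\qquad \omega_k=\pi/2^{k+1}.$$

Then $\|\xi_n\|\le2$, $\xi_n\rightharpoonup0$ and $\xi_n\not\to0$. In stage $k$ we have $\xi_n-\xi_{n+1}=ae_k-be_{k+1}$ with $0\le a,b\le\omega_k$. Consequently

$$\sum_n|\langle\xi_n-\xi_{n+1},v\rangle|\le\pi\sum_k|\langle e_k,v\rangle|\qquad(v\in\mathcal H). \tag{4.3}$$

**Lemma 4.2.** *Let $Z_n$ be the set of sums $\sum_j\alpha_j\xi_j$ with $\alpha_j\ge0$, $\sum\alpha_j\le1$, and $\alpha_j\le2^{-j}$ for $j<n$. Then*

$$\sum_n\sup_{y\in Z_n}\langle\xi_n-\xi_{n+1},y\rangle<\infty .$$

*Proof.* By (4.2), $\sum_k|\langle e_k,e_i\rangle|\le2$ for every $i$. By (4.3), the indices $j<n$ therefore contribute at most $4\pi\sum_j2^{-j}$ to the whole sum.

Let $n$ be in stage $k$ and let $j\ge n$. If the $e_i$ were orthonormal, $\langle\xi_n-\xi_{n+1},\xi_j\rangle$ would equal $1-\cos\omega_k$ for $j=n$ and would be nonpositive for $j>n$. By (4.2), the actual value differs from this by at most $4\omega_k2^{-k}$. So the indices $j\ge n$ contribute at most $\sum_k2^k(\omega_k^2+4\omega_k2^{-k})<\infty$. □

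*Proof of Theorem 4.1.* (1) If the bounded subsets of $C$ are relatively compact, then weakly convergent sequences in $C$ converge strongly, so there is no escape.

Otherwise, some sequence in $C$ converges weakly but not strongly. Translate its limit to $0\in C$. Passing to a subsequence and using convexity, we find $c\in(0,\frac14]$ and unit vectors satisfying (4.2) with $2ce_k\in C$. Then $z_n=c\xi_n\in C$. Put

$$K_n=\overline{\operatorname{conv}}\big(\{0\}\cup\{z_j:j\ge n\}\big),\qquad f=\sum_{j\ge0}4^{-j^2}d(\cdot,K_j)^2 .$$

This function is convex, has a Lipschitz gradient, and attains its minimum $0$ at $0$. Moreover,

$$f(z_n)\le\sum_{j>n}4^{-j^2}\le4^{-n^2-2n}.$$

Hence $f(y)\le f(z_n)$ implies $d(y,K_n)\le4^{-n}$. Since $K_n\subset c\overline{Z_n}$, Lemma 4.2 shows that $z$ is an escape.

(2) Assume (4.1), and let $z$ be an escape at $p$ for some $C$. Then $p$ is interior to $\operatorname{argmin}_{\mathcal H}f$. After shrinking $z$ towards $p$, all its terms lie in $\Omega\cap B_p$. Lemma 2.3(1) gives $z_k\to p$, a contradiction.

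Now suppose that (4.1) fails at $p=0$, and normalize $f(0)=0$. By convexity, there are $c\in(0,\frac14]$ and unit vectors $e_k\rightharpoonup0$ with $\limsup f(4ce_k)\le0$.

Let $S=\{y:\|y\|\le1,\ f(y)\le0\}$. There are unit vectors $w_i\rightharpoonup w$ with

$$\sup_{y\in S}\langle w_i,y\rangle\to0,\qquad \langle w_i,w\rangle\ge0 .$$

Indeed, if $\nabla f(0)\ne0$, take $w_i=w=\nabla f(0)/\|\nabla f(0)\|$. If $\nabla f(0)=0$, then $0$ is a boundary point of $S$. In this case separate $S$ from points outside it that tend to $0$, and pass to a subsequence.

We may assume that $e_k\perp w$. This changes $e_k$ by a null sequence, which is harmless because $f$ is Lipschitz on bounded sets.

We shall choose numbers $\varphi_n,\varepsilon_n\in(0,2^{-n-1}]$, vectors $a_n\in\{w_i\}$, and a subsequence of $(e_k)$, relabelled so as to satisfy (4.2). With $\tau_n=2^{-n-2}\varphi_n$, we require:

(a) if $\|y\|\le1$ and $f(y)\le\varepsilon_n$, then $\langle a_n,y\rangle\le\tau_n$;

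(b) $|\langle a_n,e_k\rangle|\le2^{-k}\tau_n$ and $\varphi_j\langle a_n,a_j\rangle\ge-\tau_n$ for all $n,k,j$;

(c) $f(2\varphi_na_n)\le\varepsilon_j$ for $j<n$, and $f(4ce_k)\le\varepsilon_j$ for all $j$ in stages $0,\dots,k$.

The order of choice is: the triples $(\varphi_n,a_n,\varepsilon_n)$ of stage $0$, then $e_0$, then the triples of stage $1$, then $e_1$, and so on. Each $e_k$ is subject to finitely many conditions involving earlier choices, and these hold far enough along the original sequence.

To choose a triple, first take $\varphi_n$ so small that, for all $j<n$, we have $\varphi_n\le\tau_j$ and $f\le\varepsilon_j$ on the ball of radius $2\varphi_n$ about $0$.

Next take $a_n=w_i$, with $i$ so large that $\sup_S\langle a_n,\cdot\rangle<\tau_n$ and (b) holds for all $e_k$ and $a_j$ already chosen. This is possible because $\langle w,e_k\rangle=0$ and $\langle w,a_j\rangle\ge0$.

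Finally, the weakly compact sets $\{y:\|y\|\le1,\ f(y)\le\varepsilon,\ \langle a_n,y\rangle\ge\tau_n\}$ decrease to the empty set as $\varepsilon\downarrow0$. One of them is thus empty, which gives $\varepsilon_n$ and (a).

Now define

$$z_n=c\xi_n+\varphi_na_n,\qquad C=\Big\{\sum_j\alpha_jz_j:\ \alpha_j\ge0,\ \sum_j\alpha_j\le1\Big\}.$$

Then $\|z_n\|\le1$, $z_n\rightharpoonup0$ and $z_n\not\to0$. Since $z_n\rightharpoonup0$, the map $\alpha\mapsto\sum\alpha_jz_j$ is weak\*-to-weak continuous on $\ell^1$. So the convex set $C$ is weakly compact. Also $\langle\nabla f(0),\cdot\rangle\ge0$ on $C$, so $0$ minimizes $f$ on $C$.

If $n$ is in stage $k$, then $z_n$ is a convex combination of $0$, $4ce_k$, $4ce_{k+1}$ and $2\varphi_na_n$. By (c), $f(z_n)\le\varepsilon_j$ for all $j<n$. In particular $f(z_n)\to0$.

Let $y=\sum\alpha_jz_j\in C$ satisfy $f(y)\le f(z_n)$. For $j<n$, conditions (a) and (b) give

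$$\tau_j\ge\langle a_j,y\rangle\ge\alpha_j\varphi_j-2\tau_j,$$

so $\alpha_j\le2^{-j}$. Therefore

$$\langle z_n-z_{n+1},y\rangle\le c^2\sup_{v\in Z_n}\langle\xi_n-\xi_{n+1},v\rangle+\sum_j\varphi_j|\langle\xi_n-\xi_{n+1},a_j\rangle|+\varphi_n+\varphi_{n+1}.$$

The right side is summable in $n$ by Lemma 4.2, (4.3) and (b). Thus $z$ is an escape. □

## 5. The critical momentum

Nesterov's original method [19], and FISTA as given in [6], use (2.4) with

$$t_0=1,\qquad t_n^2-t_{n-1}^2=t_n,\qquad t_n>0. \tag{5.1}$$

This is the case $\mu=1$ excluded in (2.5). The iterates converge weakly [7, 17], and an example without strong convergence appears in [22]. We show that this momentum can destroy strong convergence on a problem that has no escape.

**Theorem 5.1.** *There is an even convex function $f:\ell^2\to[0,\infty)$, with $f(0)=0$ and $1$-Lipschitz gradient, such that:*

(1) *every method in Corollary 3.3, applied to $F=f$, converges strongly from every initial point;*

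(2) *the method (2.4), with $g=0$, $r=1$ and (5.1), fails to converge strongly from some initial point.*

*Proof.* By Bruck's theorem [10], the flow of an even, proper, lower semicontinuous convex function converges strongly from every point of its domain. Hence (1) follows from evenness and Corollary 3.3. We construct an orbit for (2) first, and then the function.

Put $A_0=0$ and $A_{n+1}=A_n+t_n=t_n^2$. Let $q=4/3$, let $M$ be large, and set $\eta_j=(Mq^j)^{-1/2}$. All implied constants below are absolute. Let $n_j$ be the least $n$ with $A_n\ge M(q^j-1)$, so that $n_0=0$. Since $A_{n+1}-A_n=\sqrt{A_{n+1}}$,

$$D_j:=A_{n_{j+1}}-A_{n_j}=\tfrac13Mq^j(1+O(\eta_j)).$$

For $n_j<n\le n_{j+1}$ define

$$s_n=\frac{A_n-A_{n_j}}{D_j},\qquad b_n=\sum_{i=n_j+1}^n\frac{t_{i-1}}{D_j}s_i,\qquad B_j=b_{n_{j+1}},\qquad \lambda_n=\frac{b_n}{B_j}\in[0,1].$$

The number $B_j$ is a Riemann sum for $\int_0^1s\,ds$ with mesh $O(\eta_j)$, so $B_j=\frac12+O(\eta_j)$. On each block, both $b_n/s_n$ and $s_n-b_n$ are nondecreasing in $n$. Hence

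$$\lambda_n(1-B_j)\le s_n-b_n\le1-B_j. \tag{5.2}$$

Put $\kappa_0=0$, and $\kappa_j=D_{j-1}B_{j-1}/D_j=\frac38+O(\eta_j)$ for $j\ge1$. Define positive numbers $R_j$ by

$$R_1=1,\qquad R_j(\kappa_j+1-B_j)=R_{j+1}(\kappa_{j+1}+B_j)\quad(j\ge0). \tag{5.3}$$

For $j\ge1$ we have $R_{j+1}/R_j=1+O(\eta_j)$, and so $R_j=1+O(M^{-1/2})$. Set

$$P_j=R_j\kappa_j\quad(j\ge0),\qquad Q_j=P_j-R_j(1-B_j)D_j/D_{j-1}\quad(j\ge1).$$

Uniformly in $j\ge1$, $P_j=\frac9{24}+O(M^{-1/2})$ and $Q_j=-\frac7{24}+O(M^{-1/2})$. Fix $M$ so large that

$$R_j\ge\tfrac12,\qquad |Q_i|\le P_j\qquad(i,j\ge1). \tag{5.4}$$

Let $(e_j)$ be the standard basis of $\ell^2$. Put $a_j=\sqrt{R_j}\,e_j$ and $w_j=(a_j-a_{j+1})/D_j$. Let $v_n=w_j$ for $n_j\le n<n_{j+1}$, and define

$$x_0=u_0=a_0,\qquad u_{n+1}=u_n-t_nv_n,\qquad A_{n+1}x_{n+1}=A_nx_n+t_nu_{n+1}. \tag{5.5}$$

Fix $n$ with $n_j<n\le n_{j+1}$. Then $u_n=(1-s_n)a_j+s_na_{j+1}$, and $X_n:=A_nx_n$ is given by

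$$X_n=\sum_{i<j}D_i\big((1-B_i)a_i+B_ia_{i+1}\big)+D_j\big((s_n-b_n)a_j+b_na_{j+1}\big). \tag{5.6}$$

By (5.2) and (5.3),

$$\langle w_j,X_n\rangle=P_j+R_j(s_n-b_n)-R_{j+1}b_n\ge(1-\lambda_n)P_j+\lambda_nP_{j+1}.$$

If $j\ge1$, then $\langle w_{j-1},X_n\rangle=P_j-R_j(s_n-b_n)D_j/D_{j-1}$, and so

$$Q_j\le\langle w_{j-1},X_n\rangle\le(1-\lambda_n)P_j+\lambda_nQ_j .$$

For the remaining indices, (5.3) and (5.6) give

$$\langle w_i,X_n\rangle=\begin{cases}Q_{i+1},&i<j-1,\\ \lambda_nP_{j+1},&i=j+1,\\ 0,&i>j+1.\end{cases}$$

In view of (5.4), $|\langle w_i,X_n\rangle|\le\langle w_j,X_n\rangle$ for all $i$. Let $W=\overline{\operatorname{conv}}\{\pm w_i:i\ge0\}$. Since $v_{n-1}=w_j$, we have shown, after shifting the index, that

$$\langle x_{n+1},v-v_n\rangle\le0\qquad(v\in W,\ n\ge0).$$

In other words, $P_W(x_{n+1}+v_n)=v_n$. Now let

$$f(y)=\max_{v\in W}\big(\langle v,y\rangle-\tfrac12\|v\|^2\big)=\tfrac12\|y\|^2-\tfrac12d(y,W)^2 .$$

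This function is even, convex and nonnegative, with $f(0)=0$. Its gradient $P_W$ is $1$-Lipschitz.

The last equation in (5.5) reads $u_{n+1}=t_nx_{n+1}-(t_n-1)x_n$. Hence the extrapolated points $y_n$ of (2.4), formed from our sequence $(x_n)$, satisfy $u_n=t_ny_n-(t_n-1)x_n$. Subtracting gives $y_n=x_{n+1}+v_n$, and therefore $x_{n+1}=y_n-\nabla f(y_n)$. So $(x_n)$ is the orbit of Nesterov's method from $a_0$.

Finally, by (5.6),

$$\langle x_{n_{j+1}},e_{j+1}\rangle=\sqrt{R_{j+1}}\,\frac{D_jB_j}{A_{n_{j+1}}},$$

and the fraction tends to $1/8$. These numbers stay bounded away from $0$ by (5.4), whereas they would tend to $0$ if $(x_n)$ converged strongly. □

**Remark 5.2.** Theorem 5.1 shows that the absence of an escape is not sufficient for strong convergence under (5.1). We have not decided whether it is still necessary.
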